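# Exact Training Error of the Deep Ritz Method with Consecutive Sobol' Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Monte Carlo Deep Ritz Method of Fu and Wang trains a network on consecutive blocks of one Sobol' sequence. They bound its training error by $O(n^{-1}(\log n)^d)$ for batch size $n$ in dimension $d$. We ask where its iterates actually go when the stepsize $\alpha$ is constant. Without convexity, we show that they follow exact gradient descent plus an explicit oscillation, whose amplitude is a boundary integral. Near a nondegenerate minimizer, their rescaled limit set tends to a linear image of a pyramid as $\alpha\to0$, and their distribution over time becomes Gaussian. For the static Schrödinger equation, the training error has limit superior asymptotic to $K_{\max}\alpha^2n^{-2}\log_2^2(1/\alpha)$ and time average asymptotic to $K_{\rm av}\alpha^2n^{-2}\log_2(1/\alpha)$. The constants are explicit, and the results hold in every dimension, uniformly in $n$. The same holds for the Poisson equation when $n\alpha$ is bounded below; in general there is an additional error of order $n^{-4}$. Folding the sample points removes the logarithms.

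## 1. Introduction

Many neural network solvers for partial differential equations (PDEs) minimize an integral by mini-batch gradient descent. In the Deep Ritz Method (DRM) [9], this integral is the energy of an elliptic problem. The sample points determine the error in each gradient, and hence how close training can come to the best network.

Quasi-Monte Carlo (QMC) points were used for this purpose by Chen et al. [4]. Fu and Wang [11] formalized an algorithm, DRM-QMC, whose $k$th mini-batch is the $k$th block of $n$ points of a Sobol' sequence. Under strong convexity they bounded its training error by $O(n^{-1}(\log n)^d)$. This bound is no better than the one for Monte Carlo (MC) sampling, and it does not tend to zero with the stepsize.

Low discrepancy inputs to stochastic approximation go back to Lapeyre, Pagès and Sab [15]; see also Laruelle and Pagès [16]. Lu, Meng and De Sa [20] obtained accelerated rates from the cancellation between successive gradient errors. These are upper bounds, and through discrepancy estimates they carry a power of a logarithm that grows with $d$. Lauand and Meyn [17] obtained fast rates for sinusoidal inputs. Buchholz et al. [3] and Liu and Owen [18] analyzed independently randomized batches, and [18] notes that continuing along one sequence is harder to analyze. On the quadrature side, Owen and Pan [22] asked which integrands actually exhibit the high powers of the logarithm. Precise results are available for the one-dimensional van der Corput sequence, including extremal constants [1], the role of boundary values [12] and a central limit theorem [8].

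DRM-QMC is deterministic, so each run has a definite set of limit points. We ask what this set is and how the iterates are distributed on it. To our knowledge, neither question has been considered. To answer them, we

(i) prove that every Sobol' mini-batch integrates a smooth function with error $O(1/n)$, and identify the part of these errors that accumulates;

(ii) show that subtracting an explicit oscillation turns DRM-QMC into exact gradient descent up to a smaller error, for any smooth network;

(iii) determine the limit shape, the limit law and the leading constants of the training error near a nondegenerate minimizer.

Section 2 describes the problems and the algorithm. Section 3 contains the analysis, whose main results are Theorems 3.7 and 3.9. Section 4 applies it to the two test problems of [11], and Section 5 states the conclusions and limitations.

## 2. Sobol' mini-batches in DRM

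### 2.1. PDE problems and their losses

Let $\Omega=[0,1]^d$. As in [11, 19], we impose homogeneous Neumann conditions on one of the equations
$$-\Delta u=f\quad\text{(Poisson)},\qquad -\Delta u+Vu=g\quad\text{(static Schrödinger)}.$$
We assume $f,g,V\in C^{3d}(\Omega)$, $\int_\Omega f=0$ and $V>0$. The network $v(x;\theta)$ may be any $C^\infty$ function on $\mathbb R^d\times\mathbb R^D$. This includes swish networks of any architecture.

Write $I\phi=\int_\Omega\phi\,dx$. Both losses have the form
$$\mathcal L(\theta)=I\mu+\frac{\varpi}{2}(Iv)^2,$$
where
$$\begin{aligned}
\mu&=\tfrac12|\nabla_xv|^2-fv,&\varpi&=1&&\text{(Poisson)},\\
\mu&=\tfrac12|\nabla_xv|^2+\tfrac12Vv^2-gv,&\varpi&=0&&\text{(Schrödinger)}.
\end{aligned}$$

For functions on $\Omega$ we define
$$\|\phi\|=\max_{a\in\{0,1,2,3\}^d}\sup_\Omega|\partial^a\phi|,\qquad J_j\phi=I(\partial_{x_j}\phi).$$
Thus $J_j\phi$ is the mean of $\phi$ on the face $x_j=1$ minus its mean on the face $x_j=0$. Linear functionals act componentwise on vectors and matrices.

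### 2.2. The Sobol' sequence

Let $p_1=z,p_2,\dots,p_d$ be distinct irreducible polynomials over $\mathbb F_2$. Put $e_j=\deg p_j$ and $t=\sum_j(e_j-1)$. For $1\le a\le e_j$, choose a polynomial $y_{j,a}$ of degree $e_j-a$. For $i=(l-1)e_j+a$ with $l\ge1$, expand
$$R_{j,i}:=\frac{y_{j,a}}{p_j^{\,l}}=\sum_{r\ge i}C_j(i,r)z^{-r},\qquad C_j(i,i)=1.\tag{2.1}$$

Write an integer $N\ge0$ in binary as $N=\sum_{r\ge1}\xi_r(N)2^{r-1}$. The $i$th binary digit of the $j$th coordinate of the point $P_N$ is $\sum_{r\ge i}C_j(i,r)\xi_r(N)$ modulo 2.

The identity $p_jR_{j,i}=R_{j,i-e_j}$ is the recurrence of Sobol' [23], and the $y_{j,a}$ encode the initial direction numbers; compare [10]. Every choice of direction numbers is therefore covered. The first coordinate is the van der Corput sequence, since $R_{1,i}=z^{-i}$.

### 2.3. DRM-QMC

Fix a batch size $n=2^\tau$, $\tau\ge0$, and a stepsize $0<\alpha\le1/8$. Put
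$$Q_k\phi=\frac1n\sum_{N=kn}^{kn+n-1}\phi(P_N),\qquad E_k=Q_k-I.$$

> **Algorithm 1** (DRM-QMC [11], constant stepsize). Given $\theta_0$, for $k=0,1,2,\dots$ set
> $$\theta_{k+1}=\theta_k-\alpha G_k(\theta_k),\qquad G_k=\nabla_\theta\Big[Q_k\mu+\frac\varpi2(Q_kv)^2\Big].$$

Define $h_\theta=\nabla_\theta\mu+\varpi\big((Iv)\nabla_\theta v+v\,I\nabla_\theta v\big)$, a function of $x$. Substituting $Q_k=I+E_k$ gives
$$G_k(\theta)=\nabla\mathcal L(\theta)+E_kh_\theta+\varpi\,(E_kv)(E_k\nabla_\theta v).\tag{2.2}$$

The leading behavior of the algorithm is described by two objects. The first is the $D\times d$ *boundary matrix*
$$B(\theta)=(J_1h_\theta,\dots,J_dh_\theta).$$
It is the derivative of $\nabla\mathcal L(\theta)$ under a translation of the domain of integration.

The second is a sequence of vectors $Y(k)\in\mathbb R^d$ that does not depend on the PDE or the network. Let
$$M=\lceil\log_2(1/\alpha)\rceil,\qquad \lambda_s(k)=\operatorname{dist}(2^{-s}k,\mathbb Z),\qquad \sigma_{j,s}(k)=(-1)^{\sum_{r>s}C_j(\tau+s,\tau+r)\xi_r(k)}.$$
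Note that $\sigma_{1,s}=1$. We set
$$Y_1(k)=\sum_{s=1}^M\Big(\lambda_s(k)-\frac14\Big),\qquad Y_j(k)=\sum_{s=1}^M\sigma_{j,s}(k)\lambda_s(k)\quad(j\ge2).\tag{2.3}$$

## 3. Error Analysis

The constants $c,C>0$, and those implied by $O(\cdot)$, may depend on $d$, the Sobol' sequence, the PDE, the network and the parameter region. They never depend on $n$, $\alpha$ or $k$. We use freely that $1\le\alpha2^M<2$ and that $\alpha M^3$ is bounded.

### 3.1. Quadrature error

A *word* is a finite nonempty set $\kappa\subset\{1,\dots,d\}\times\{1,2,\dots\}$. An element $(j,i)$ is a *digit* with coordinate $j$ and position $i$. A word is *simple* if it has at most one digit in each coordinate. Writing $x_{j,i}$ for the $i$th binary digit of $x_j$, we put
$$\operatorname{wal}_\kappa(x)=(-1)^{\sum_{(j,i)\in\kappa}x_{j,i}},\qquad \hat\phi(\kappa)=I(\phi\operatorname{wal}_\kappa),\qquad R_\kappa=\sum_{(j,i)\in\kappa}R_{j,i}=\sum_rc_r(\kappa)z^{-r}.$$
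Then
$$W_\kappa(N):=\operatorname{wal}_\kappa(P_N)=(-1)^{\sum_rc_r(\kappa)\xi_r(N)}.\tag{3.1}$$

We attach three numbers to a word:

- $\nu(\kappa)$ is the least $r$ with $c_r(\kappa)\ne0$;
- $\ell(\kappa)$ is the sum, over the coordinates that occur, of the largest position;
- $w(\kappa)$ is the corresponding sum of the three largest positions, or of all positions in a coordinate that has fewer than three.

The first lemma is a form of the Walsh coefficient estimates of Dick [6].

**Lemma 3.1.** *For $\phi\in C^{3d}(\Omega)$,*
$$|\hat\phi(\kappa)|\le2^{-w(\kappa)}\|\phi\|,\qquad \hat\phi(\{(j,i)\})=-2^{-i-1}J_j\phi+O(4^{-i}\|\phi\|).$$

*Proof.* Let $\kappa'$ consist of the digits counted in $w(\kappa)$. Average $\phi\operatorname{wal}_\kappa$ over the values of these digits, keeping all others fixed. The result is $\pm2^{-|\kappa'|}$ times an iterated difference of $\phi$, with one step $2^{-i}$ in direction $x_j$ for each $(j,i)\in\kappa'$. This gives the first bound.

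For one digit, Taylor's formula gives $-2^{-i}\int_{\{x_{j,i}=0\}}\partial_{x_j}\phi+O(4^{-i}\|\phi\|)$. The last integral equals $\frac12J_j\phi+O(2^{-i}\|\phi\|)$. ∎

**Lemma 3.2.** *Every word satisfies $R_\kappa\ne0$ and $\nu(\kappa)\le\ell(\kappa)+t$. If $\kappa_0\subset\kappa$ is a word, then*
$$\nu(\kappa)\le2^{|\kappa\setminus\kappa_0|}\big(\ell(\kappa_0)+t\big).\tag{3.2}$$

*Proof.* Suppose coordinate $j$ occurs in $\kappa$. Its terms in $R_\kappa$ have different leading powers of $z$. Their sum is therefore a nonzero proper fraction whose denominator is a power of $p_j$. It has a pole at $p_j$ that no other coordinate can cancel, so $R_\kappa\neq0$. The denominator of $R_\kappa$ has degree at most $\ell(\kappa)+t$, which bounds $\nu(\kappa)$.

We prove (3.2) by induction on $|\kappa\setminus\kappa_0|$. If every additional digit has position greater than $\ell(\kappa_0)+t$, then $\nu(\kappa)=\nu(\kappa_0)$. Otherwise, adjoin to $\kappa_0$ an additional digit of position at most $\ell(\kappa_0)+t$. This at most doubles $\ell(\kappa_0)+t$. ∎

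A word contributes at most about $2^{\nu(\kappa)-w(\kappa)}$ to an accumulated quadrature error. For one-digit words this number is 1. The next lemma shows that all other words together contribute only a bounded amount in each dyadic range of $\nu$. Part (ii) uses the differentiation argument of the Mason–Stothers theorem [21].

**Lemma 3.3.** *Let $\beta=2^{-d-1}$.*

(i) *The sum of $2^{(1+\beta)\nu(\kappa)-w(\kappa)}$ over all words that are not simple is finite.*

(ii) *For every $X\ge1$,*
$$\sum_{|\kappa|\ge2,\ X\le\nu(\kappa)<2X}2^{\nu(\kappa)-w(\kappa)}\le C.$$

*Proof.* (i) Remove the digit of largest position from each coordinate of $\kappa$. The remainder $\kappa_0$ is nonempty. Put $a=\ell(\kappa_0)$. Then $w(\kappa)=\ell(\kappa)+a+a'$, where $a'$ is the sum of the third largest positions of $\kappa$. Lemma 3.2 gives
$$\nu(\kappa)\le\min\{\ell(\kappa)+t,\ 2^d(a+t)\}.$$
For fixed $\kappa_0$, the sum of $2^{\nu(\kappa)-\ell(\kappa)}$ over the removed digits is therefore at most
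$$\sum_{i_1,\dots,i_d\ge0}\min\{2^t,\ 2^{2^d(a+t)-i_1-\dots-i_d}\}\le Ca^d.$$

Given $a$, there are at most $(a+1)^d$ choices for the second largest positions of $\kappa$. In one coordinate, a third largest position $i<a$ allows $2^{i-1}$ choices of lower digits and has weight $2^{-i}$. Hence the sum of $2^{-a'}$ over all $\kappa_0$ with $\ell(\kappa_0)=a$ is at most $(a+1)^{2d}$. Finally, $2^{\beta\nu(\kappa)}\le2^{(a+t)/2}$. The sum in (i) is thus at most $C\sum_a(a+1)^{3d}2^{-a/2}<\infty$.

(ii) By (i), it suffices to treat simple words $\kappa=\{(j,i_j):j\in\mathfrak u\}$ with $|\mathfrak u|\ge2$. Write
$$F_j=R_{j,i_j}=\frac{y_j}{p_j^{l_j}},\qquad R_\kappa=\sum_{j\in\mathfrak u}F_j=\frac{A}{\prod_{j\in\mathfrak u}p_j^{l_j}},\qquad\delta=\deg A.$$
Since $\nu(\kappa)=\sum_je_jl_j-\delta$, we have $2^{\nu(\kappa)-w(\kappa)}\le2^{t-\delta}$. It is enough to show that, for given $X$ and $\delta$, there are at most $C(1+\delta)^d$ such words.

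No ratio $F_j/R_\kappa$ is constant, because $F_j\ne0$ and $R_\kappa-F_j\ne0$. Hence there is a largest power of two $q\ge1$ such that all these ratios are $q$th powers in $\mathbb F_2(z)$. Write $F_j/R_\kappa=\chi_j^q$. Then $\sum_j\chi_j=1$, so $\sum_j\chi_j'=0$. By maximality of $q$, some $\chi_j$ is not a square, and its derivative is nonzero.

Every irreducible factor of the numerator or denominator of $\chi_j$ divides $Z=A\prod_{j\in\mathfrak u}p_jy_j$. Thus $A_j=Z\chi_j'/\chi_j$ is a polynomial of degree at most $\delta+C$. Raising $\sum_jA_j\chi_j=0$ to the power $q$ gives
$$\sum_{j\in\mathfrak u}A_j^qF_j=0.$$
Choose $j$ with $A_j\ne0$. The other terms have no pole at $p_j$, and $p_j\nmid y_j$. Therefore $p_j^{l_j}$ divides $A_j^q$, and $i_j\le e_jl_j\le q(\delta+C)$. On the other hand, (3.2) with $\kappa_0=\{(j,i_j)\}$ gives $X\le2^d(i_j+t)$. Together these yield
$$q\ge cX/(1+\delta).$$

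Let $q_0\ge1$ be the least power of two satisfying this inequality. It depends only on $X$ and $\delta$, and it divides $q$. For any distinct $j,j'\in\mathfrak u$, the ratio $F_j/F_{j'}$ is a $q$th power. Its order at $p_j$ is $-l_j-\operatorname{ord}_{p_j}y_{j'}$. So each $l_j$ lies in one of a bounded number of fixed residue classes modulo $q_0$. Since $l_j<2X+\delta$, there are at most $C(1+\delta)$ choices for each $l_j$, and hence for each $i_j$. ∎

**Theorem 3.4.** *There are linear functionals $E_k^s,U_k^s$ on $C^{3d}(\Omega)$, for $s\ge1$ and $k\ge0$, such that*
$$E_k=\sum_{s\ge1}E_k^s,\qquad E_k^s=U_{k+1}^s-U_k^s,\qquad |E_k^s\phi|\le\frac{C\|\phi\|}{2^sn},\qquad|U_k^s\phi|\le\frac{C\|\phi\|}{n}.\tag{3.3}$$
*In particular, $|E_k\phi|\le C\|\phi\|/n$. Moreover, $U_k:=\sum_{s=1}^MU_k^s$ satisfies*
$$U_k\phi=-\frac1{2n}\sum_{j=1}^dY_j(k)J_j\phi+O\Big(\frac{\|\phi\|\log M}{n}\Big).\tag{3.4}$$

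*Proof.* There are exactly $d$ one-digit words with $\nu(\kappa)=m$. Lemmas 3.1 and 3.3(ii) therefore give
$$\sum_{\nu(\kappa)=m}|\hat\phi(\kappa)|\le C2^{-m}\|\phi\|.\tag{3.5}$$
So the series $I\phi+\sum_\kappa\hat\phi(\kappa)\operatorname{wal}_\kappa$ converges absolutely. Its partial sum over positions at most $m$ is the mean of $\phi$ on a dyadic cube of side $2^{-m}$. By continuity, the series equals $\phi$ everywhere on $[0,1)^d$.

By (3.1), $Q_k\operatorname{wal}_\kappa$ is zero if $\nu(\kappa)\le\tau$, and equals $W_\kappa(nk)$ otherwise. Define
$$E_k^s\phi=\sum_{\nu(\kappa)=\tau+s}\hat\phi(\kappa)W_\kappa(nk),\qquad U_k^s\phi=\frac{J_1\phi}{8n}+\sum_{l=0}^{k-1}E_l^s\phi.$$
If $\nu(\kappa)=\tau+s$, then $W_\kappa(nk)=(-1)^{\xi_s(k)}\sigma_\kappa(k)$, where the sign $\sigma_\kappa(k)$ depends only on $\lfloor k/2^s\rfloor$. Complete blocks of length $2^s$ sum to zero, and the remaining block gives
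$$\sum_{l=0}^{k-1}W_\kappa(nl)=2^s\lambda_s(k)\sigma_\kappa(k).\tag{3.6}$$
Together with (3.5), this proves (3.3).

For $\kappa=\{(j,\tau+s)\}$ we have $\sigma_\kappa=\sigma_{j,s}$. By Lemma 3.1, this word contributes
$$-\frac1{2n}\sigma_{j,s}(k)\lambda_s(k)J_j\phi+O(2^{-s}n^{-2}\|\phi\|)$$
to $U_k^s\phi$. These contributions and the constants $J_1\phi/(8n)$ produce the main term of (3.4).

Any other word contributes at most $2^{\nu(\kappa)-w(\kappa)}\|\phi\|/n$. The integers in $(\tau,\tau+M]$ are covered by at most $1+\log_2M$ intervals of the form $[X,2X)$. Lemma 3.3(ii) completes the proof. ∎

**Remark 1.** Take $n=1$ and $M=\lceil\log_2N\rceil$. Then the first $N$ Sobol' points integrate every $\phi\in C^{3d}(\Omega)$ with error $O(N^{-1}\log N)$, in every dimension. The error is $O(N^{-1}\log\log N)$ if all $J_j\phi$ vanish. Thus the higher powers of the logarithm sought in [22] never occur for these integrands.

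### 3.2. The oscillating term

We need the distribution of $Y$ over long times, and cancellation over windows of length $2^M$. Define the pyramid
$$\Pi=\Big\{y\in\mathbb R^d:\ -\tfrac14\le y_1\le\tfrac1{12},\ \ |y_j|\le y_1+\tfrac14\ \text{ for }j\ge2\Big\}.$$
For the single coordinate $Y_1$, the next lemma is classical [1, 8, 13].

**Lemma 3.5.** *The sequence $Y(k)$ takes finitely many values, each with a positive limiting frequency. Let $\mathbf Y$ have this limiting law. The law depends only on $d$ and $M$, and:*

(i) *its support is within bounded Hausdorff distance of $M\Pi$;*

(ii) *with $\Gamma=\operatorname{diag}(\frac1{48},\frac1{12},\dots,\frac1{12})$, we have $\mathbb E\,\mathbf Y\mathbf Y^{T}=M\Gamma+O(\sqrt M)$, and $\mathbf Y/\sqrt M$ converges in law to $N(0,\Gamma)$ as $M\to\infty$.*

*Proof.* Consider the signs $(-1)^{\xi_s(k)}$ and $\sigma_{j,s}(k)$ for $s\le M$ and $j\ge2$. Any nonempty product of them has the form $(-1)^{\sum_ra_r\xi_r(k)}$ with $a_r\in\mathbb F_2$. We claim that some $a_r$ is nonzero.

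This is clear if no $\sigma_{j,s}$ occurs. Otherwise, let $\kappa$ consist of the digits $(j,\tau+s)$ for which $\sigma_{j,s}$ occurs. Then $a_r=c_{\tau+r}(\kappa)$ for $r>M$. If all these coefficients vanished, $R_\kappa$ would be a finite sum of rows $R_{1,i}=z^{-i}$. Adjoining the corresponding digits would give a word with $R=0$, contrary to Lemma 3.2.

Each such product therefore has bounded partial sums, as in (3.6). Hence the signs are jointly equidistributed. It follows that $\mathbf Y$ is given by (2.3) with $k$ uniform on $\{0,\dots,2^M-1\}$ and with independent fair signs $\sigma_{j,s}$, $j\ge2$.

(i) Let $\Lambda(k)=\sum_{s=1}^M\lambda_s(k)=Y_1(k)+M/4$. Summing the inequalities $\lambda_{s-1}+2\lambda_s\le1$ gives $0\le\Lambda\le M/3+1/6$.

Now take $k=(4^m-1)/3$ with $0\le2m\le M$. Then $\lambda_s(k)=\frac13+O(2^{-s})$ for $s\le2m$, and $\lambda_s(k)\le2^{2m-s}$ for $s>2m$. Thus $\Lambda(k)=2m/3+O(1)$, and these values come within $O(1)$ of every point of $[0,M/3]$.

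For fixed $k$, changing the signs one at a time moves $Y_j$ from $-\Lambda(k)$ to $\Lambda(k)$ in steps of size at most 1. This can be done separately for each $j\ge2$, and always $|Y_j|\le\Lambda$. This proves (i).

(ii) Extend the random digits of $k$ to independent fair bits $(\xi_r)_{r\in\mathbb Z}$. Put
$$\omega_s=\sum_{r\le s}\xi_r2^{r-1-s},\qquad\tilde\lambda_s=\operatorname{dist}(\omega_s,\mathbb Z).$$
Then $|\tilde\lambda_s-\lambda_s|\le2^{-s}$, and $\tilde\lambda_s$ is uniform on $[0,\frac12]$. Changing $\xi_s$ shifts $\omega_s$ by $\frac12$, which replaces $\tilde\lambda_s$ by $\frac12-\tilde\lambda_s$. Consequently the vectors
$$\big(\tilde\lambda_s-\tfrac14,\ \sigma_{2,s}\tilde\lambda_s,\dots,\sigma_{d,s}\tilde\lambda_s\big)$$
form a bounded, stationary, ergodic martingale difference sequence with covariance $\Gamma$. Their sum over $1\le s\le M$ is $\mathbf Y+O(1)$, which gives the second moment.

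The normalized sums of a stationary ergodic martingale difference sequence with finite variance converge to the centered normal law with that variance [2]. Applying this to linear combinations of the coordinates finishes the proof. ∎

**Lemma 3.6.** *If $k$ ranges over at most $2^M$ consecutive nonnegative integers, then*
$$\Big|\sum_kY(k)\Big|\le C2^M\log M,\qquad\Big|\sum_kU_k\phi\Big|\le\frac{C2^M\log M}{n}\|\phi\|,\tag{3.7}$$
$$\Big|\sum_k(U_{k+1}\phi)(E_k\psi)\Big|\le\frac{C2^M}{n^2}\|\phi\|\|\psi\|.\tag{3.8}$$

*Proof.* The function $\lambda_s-\frac14$ has period $2^s$ and mean zero. Hence the sum of $Y_1$ is $O(2^M)$.

Fix $j\ge2$. Let $\gamma_i$ be the least positive integer with $C_j(i,i+\gamma_i)=1$, which exists because $R_{j,i}\ne z^{-i}$. Changing the digit of $k$ in position $s+\gamma_{\tau+s}$ reverses $\sigma_{j,s}(k)$ and preserves $\lambda_s(k)$. Therefore
$$\Big|\sum_k\sigma_{j,s}(k)\lambda_s(k)\Big|\le\min\{2^M,2^{s+\gamma_{\tau+s}}\}.\tag{3.9}$$

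Rows with large $\gamma_i$ are far apart. Indeed, suppose $i'=i+e_jl$ with $l\ge1$, and $\gamma_i,\gamma_{i'}\ge\gamma$. Both $z^iR_{j,i}$ and $z^{i'}R_{j,i'}$ equal $1$ modulo $z^{-\gamma}$. So does their ratio $z^{-e_jl}p_j^l$. Since $p_j(0)=1$, this ratio contains the term $z^{-e_jl}$. Hence $i'-i\ge\gamma$.

It follows that among the $s$ with $2^a\le M-s<2^{a+1}$, at most $2e_j$ satisfy $\gamma_{\tau+s}\ge(M-s)/2$. There are thus $O(\log M)$ such values of $s$ in all. For the other values, (3.9) is at most $2^M2^{-(M-s)/2}$. Summing over $s$ proves the first bound in (3.7). The second follows from (3.4).

For (3.8), normalize $\|\phi\|=\|\psi\|=1$ and consider $\sum_k(U^s_{k+1}\phi)(E^{s'}_k\psi)$ with $s\le M$. If $s'\ge s$, then (3.3) bounds it by $C2^{M-s'}/n^2$. If $s'<s$, summation by parts turns it into two boundary terms of size $O(n^{-2})$ and $-\sum_k(E_k^s\phi)(U_k^{s'}\psi)$. It is then at most $C2^{M-s}/n^2$. Since $\sum_{s,s'\ge1}2^{-\max(s,s')}<\infty$, the bound follows. ∎

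### 3.3. Training without convexity

Let $\Phi(\theta)=\theta-\alpha\nabla\mathcal L(\theta)$ be one step of exact gradient descent. Put
$$\eta_k=\theta_k-\frac{\alpha}{2n}B(\theta_k)Y(k),\qquad\varepsilon=\frac{\alpha\log M}{n}+\frac{\varpi}{n^2}.$$
Subtracting a corrector is a standard device in stochastic approximation [14]. Here the corrector is explicit. The vector $Y(k)$ has typical size $\sqrt M$, whereas $\varepsilon$ contains only $\log M$.

**Theorem 3.7.** *Let $\Theta\subset\mathbb R^D$ be compact and convex, and let $T_0>0$. There are $c,C>0$ with the following property. If $\alpha+\varepsilon\le c$, if $0\le k_1-k_0\le T_0/\alpha$, and if $\theta_{k_0},\dots,\theta_{k_1}\in\Theta$, then*
$$\big|\eta_{k_1}-\Phi^{k_1-k_0}(\eta_{k_0})\big|\le C\varepsilon.$$

*Proof.* All sums run over $k_0\le k<k_1$. We first show that
$$\Big|\eta_{k_1}-\eta_{k_0}+\alpha\sum_k\nabla\mathcal L(\eta_k)\Big|\le C\varepsilon.\tag{3.10}$$
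By splitting the interval into a bounded number of pieces, we may assume $k_1-k_0\le2^M$.

Write $h_k=h_{\theta_k}$, and let $h_k'$ be the Jacobian of $h_\theta$ in $\theta$ at $\theta_k$. We have $|\theta_{k+1}-\theta_k|\le C\alpha$. Hence every smooth function of $\theta_k$ is bounded and has bounded total variation on this interval. This includes $h_k$ and $h_k'$ in the norm $\|\cdot\|$. By summation by parts, Lemma 3.6 remains valid when $Y(k)$ is multiplied by such a function, or when $\phi$ and $\psi$ are replaced by such functions.

By (2.2) and (3.3),
$$G_k(\theta_k)=\nabla\mathcal L(\theta_k)+(U_{k+1}-U_k)h_k+O(2^{-M}n^{-1}+\varpi n^{-2}).$$
By (3.4), $\eta_k=\theta_k+\alpha U_kh_k+O(\varepsilon)$. Summing the recursion by parts therefore gives
$$\eta_{k_1}-\eta_{k_0}+\alpha\sum_k\nabla\mathcal L(\theta_k)=\alpha\sum_kU_{k+1}(h_{k+1}-h_k)+O(\varepsilon).\tag{3.11}$$

Taylor's formula and (2.2) give, in the norm $\|\cdot\|$,
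$$h_{k+1}-h_k=-\alpha h_k'\big(\nabla\mathcal L(\theta_k)+E_kh_k\big)+O(\alpha^2+\alpha\varpi n^{-2}).$$
We insert this into the right side of (3.11) and bound the three resulting terms.

- By (3.7), the term containing $\nabla\mathcal L(\theta_k)$ is $O(\alpha^22^Mn^{-1}\log M)$.
- By (3.8), the term containing $E_kh_k$ is $O(\alpha^22^Mn^{-2})$.
- Since $|U_k\phi|\le CM\|\phi\|/n$, the remainder is $O\big(Mn^{-1}(\alpha^2+\alpha\varpi n^{-2})\big)$.

All three are $O(\varepsilon)$. Next,
$$\nabla\mathcal L(\theta_k)-\nabla\mathcal L(\eta_k)=\frac\alpha{2n}\nabla^2\mathcal L(\theta_k)B(\theta_k)Y(k)+O(\alpha^2M^2n^{-2}).$$
By (3.7), $\alpha$ times the sum of these differences is also $O(\varepsilon)$. This proves (3.10).

For small $c$, all $\eta_k$ lie within distance 1 of $\Theta$. Let $L_0$ be a Lipschitz constant of $\nabla\mathcal L$ on the closed 2-neighborhood of $\Theta$, and put $\rho_k=|\eta_k-\Phi^{k-k_0}(\eta_{k_0})|$. As long as the preceding values are at most 1, (3.10) gives
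$$\rho_k\le C\varepsilon+\alpha L_0\sum_{k_0\le l<k}\rho_l.$$
The discrete Gronwall inequality yields $\rho_k\le C\varepsilon e^{L_0T_0}$. For small $c$ this is at most 1, so the bound holds up to $k_1$ by induction. ∎

**Corollary 3.8.** *If all iterates lie in $\Theta$ and $\alpha+\varepsilon$ is sufficiently small, then*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}|\nabla\mathcal L(\theta_k)|^2\le C\Big(\frac{\alpha^2M}{n^2}+\frac\varpi{n^4}\Big).$$

*Proof.* Take $k_1=k_0+2^M$ and put $\gamma=|\nabla\mathcal L(\eta_{k_0})|$. One step of $\Phi$ multiplies the norm of the gradient by a factor between $1-\alpha L_0$ and $1+\alpha L_0$. Along the $2^M$ exact steps from $\eta_{k_0}$, that norm is therefore comparable to $\gamma$. These steps decrease $\mathcal L$ by at least $c\gamma^2$. Theorem 3.7 then gives
$$\mathcal L(\eta_{k_1})-\mathcal L(\eta_{k_0})\le-c\gamma^2+C\gamma\varepsilon+C\varepsilon^2\le-\tfrac c2\gamma^2+C'\varepsilon^2.$$
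Since $\mathcal L(\eta_k)$ is bounded, the upper limit of the average of $\gamma^2$ over consecutive windows is $O(\varepsilon^2)$.

Within a window, $|\nabla\mathcal L(\theta_k)|\le C(\gamma+\varepsilon+\alpha|Y(k)|/n)$. By Lemma 3.5, the time average of $|Y(k)|^2$ is $O(M)$. ∎

### 3.4. Training error near a minimizer

Let $\theta^*$ be a critical point of $\mathcal L$ at which $H=\nabla^2\mathcal L(\theta^*)$ is positive definite. This is a local version of the strong convexity assumed in [11]. Write
$$B=B(\theta^*)=(b_1,\dots,b_d),\qquad|y|_H^2=y^THy,\qquad\Delta\mathcal L_k=\mathcal L(\theta_k)-\mathcal L(\theta^*).$$

**Theorem 3.9.** *There are $r,c,C>0$ such that, whenever $|\theta_0-\theta^*|\le r$ and $\alpha+\varepsilon\le c$,*
$$\limsup_{k\to\infty}\Big|\theta_k-\theta^*-\frac\alpha{2n}BY(k)\Big|\le C\varepsilon.\tag{3.12}$$
*Moreover, the following hold as $\alpha\to0$, uniformly in $\theta_0$ and $n$. For the Poisson equation we assume here that $n\alpha$ is bounded below by a fixed positive constant.*

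(i) *Limit shape. Let $\mathcal A$ be the set of limit points of $(\theta_k)$. The Hausdorff distance between $\frac{2n}{\alpha M}(\mathcal A-\theta^*)$ and $B\Pi$ is $O(M^{-1}\log M)$.*

(ii) *Limit law. For every bounded Lipschitz function $F$,*
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{k<T}F\Big(\frac{n(\theta_k-\theta^*)}{\alpha\sqrt M}\Big)-\mathbb EF(\mathbf Z)\Big|\longrightarrow0,$$
*where $\mathbf Z$ is a centered Gaussian vector with covariance $\frac1{192}b_1b_1^T+\frac1{48}\sum_{j\ge2}b_jb_j^T$.*

(iii) *Training error. Put*
$$K_{\max}=\frac18\max_{y\in\Pi}|By|_H^2,\qquad K_{\rm av}=\frac{|b_1|_H^2}{384}+\sum_{j=2}^d\frac{|b_j|_H^2}{96}.$$
*Then*
$$\limsup_{k\to\infty}\Delta\mathcal L_k=\frac{\alpha^2}{n^2}\big(K_{\max}M^2+O(M\log M)\big),\qquad\liminf_{k\to\infty}\Delta\mathcal L_k=O\Big(\frac{\alpha^2\log^2M}{n^2}\Big).$$
*The upper and lower limits of $T^{-1}\sum_{k<T}\Delta\mathcal L_k$ are both*
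$$\frac{\alpha^2}{n^2}\big(K_{\rm av}M+O(\sqrt M\log M)\big).$$

*Proof.* Choose $r,c_*>0$ such that the eigenvalues of $\nabla^2\mathcal L$ are at least $c_*$ on the closed ball $\Theta$ of radius $3r$ about $\theta^*$. For small $\alpha$ and $\theta\in\Theta$,
$$|\Phi(\theta)-\theta^*|\le(1-\alpha c_*)|\theta-\theta^*|.$$

We show by induction that $|\theta_k-\theta^*|\le2r$. If this holds for all earlier indices, then $\theta_k\in\Theta$, because each step has size $O(\alpha)$. Apply Theorem 3.7 with $T_0=2$ to consecutive windows of length $2^M$ and to one last, shorter window. Since $(1-\alpha c_*)^{2^M}\le e^{-c_*}$, the errors sum geometrically, and
$$|\eta_k-\theta^*|\le(1-\alpha c_*)^k|\eta_0-\theta^*|+C\varepsilon.\tag{3.13}$$
Hence $|\theta_k-\theta^*|\le r+C\alpha M+C\varepsilon\le2r$ when $c$ is small. This closes the induction.

By (3.13), for all large $k$ we have $|\eta_k-\theta^*|\le C\varepsilon$ and $|\theta_k-\theta^*|\le C(\varepsilon+\alpha M/n)$. Replacing $B(\theta_k)$ by $B$ in the definition of $\eta_k$ then costs
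$$O\Big(\frac{\alpha M}{n}\Big(\varepsilon+\frac{\alpha M}n\Big)\Big)=O(\varepsilon).$$
This proves (3.12).

In the regime of (i)–(iii), $\varepsilon=O(\alpha n^{-1}\log M)$. Thus, for all large $k$,
$$\theta_k-\theta^*=\frac\alpha{2n}\big(BY(k)+O(\log M)\big).\tag{3.14}$$
Every value of $Y$ recurs infinitely often, so (i) follows from Lemma 3.5(i). Statement (ii) follows from Lemma 3.5(ii), with covariance $\frac14B\Gamma B^T$.

Finally, Taylor's formula and (3.14) give
$$\Delta\mathcal L_k=\frac{\alpha^2}{8n^2}\Big(|BY(k)|_H^2+O\big(|Y(k)|\log M+\log^2M\big)\Big).$$
The cubic term has been absorbed because $\alpha M^3$ is bounded. Lemma 3.5(i) gives the limit superior, and also the limit inferior since $0\in\Pi$. Lemma 3.5(ii) gives the time average. ∎

**Remark 2.** If $B\ne0$, both constants in (iii) are positive. For small $\alpha$ in this regime, $\lim_k\Delta\mathcal L_k$ then does not exist, so the limit that defines the training error in [11] must be read as a limit superior. The limit shape and the limit law depend only on $B$. They do not involve the Hessian, the direction numbers or the variance of the gradient.

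**Remark 3.** Some implementations skip the point $P_0=0$. This adds $(\phi(P_{kn+n})-\phi(P_{kn}))/n$ to $E_k\phi$. Adding this term to $E_k^1\phi$, and $\phi(P_{kn})/n$ to $U_k^1\phi$, preserves (3.3) and (3.4). Theorems 3.7 and 3.9 therefore hold for these implementations as well.

### 3.5. Comparison of the training errors

The logarithms in Theorem 3.9 come from the differences between opposite faces of the cube. This suggests the tent transformation $\Psi(x)_j=1-|2x_j-1|$, which was applied to digital nets in [5].

**Theorem 3.10.** *Replace each $P_N$ by $\Psi(P_N)$ in Algorithm 1. Put $\tilde n=n^{1+\beta}$, where $\beta=2^{-d-1}$, and $\tilde\varepsilon=\alpha/\tilde n+\varpi/\tilde n^2$. If $|\theta_0-\theta^*|\le r$ and $\alpha+\tilde\varepsilon$ is sufficiently small, then*
$$\limsup_{k\to\infty}\Delta\mathcal L_k\le C\tilde\varepsilon^2.$$

*Proof.* The map $\Psi$ preserves Lebesgue measure. Almost everywhere, digit $(j,i)$ of $\Psi(x)$ is $x_{j,1}+x_{j,i+1}$ modulo 2. Hence $\operatorname{wal}_\kappa\circ\Psi=\operatorname{wal}_{\tilde\kappa}$ almost everywhere. Here $\tilde\kappa$ is obtained by raising every position by one, and then adding position 1 in each coordinate that has an odd number of digits.

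The map $\kappa\mapsto\tilde\kappa$ is injective, $\tilde\kappa$ is never simple, and $w(\tilde\kappa)\le w(\kappa)+3d$. The continuous function $\phi\circ\Psi$ has the Walsh series $I\phi+\sum_\kappa\hat\phi(\kappa)\operatorname{wal}_{\tilde\kappa}$. Repeat the construction of Theorem 3.4 for this series, omitting the constant $J_1\phi/(8n)$. Lemma 3.3(i) gives
$$|E_k^s\phi|\le C2^{-(1+\beta)s}\|\phi\|/\tilde n,\qquad|U_k^s\phi|\le C2^{-\beta s}\|\phi\|/\tilde n.$$
In particular, $|U_k\phi|\le C\|\phi\|/\tilde n$.

Identity (3.11) now holds with $\eta_k=\theta_k$ and with $\tilde\varepsilon$ in place of $\varepsilon$. Bounding each term separately shows that the first expression on its right side is $O(\alpha^22^M/\tilde n)=O(\tilde\varepsilon)$. This gives (3.10). The Gronwall and contraction arguments leading to (3.13) apply unchanged. Thus $\limsup_k|\theta_k-\theta^*|\le C\tilde\varepsilon$, and the claim follows from $\nabla\mathcal L(\theta^*)=0$. ∎

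For the Schrödinger equation with fixed $n$, this is an $O(\alpha^2)$ bound. No sequence of batches with $\gamma=\limsup_k|G_k(\theta^*)|>0$ gives a better order near $\theta^*$. Indeed, the $G_k$ are uniformly Lipschitz on $\Theta$ and $|\theta_{k+1}-\theta_k|=\alpha|G_k(\theta_k)|$. Hence $\limsup_k|\theta_k-\theta^*|\ge\alpha\gamma/(2+C\alpha)$.

**Table 1.** Long-run training error for the Schrödinger equation. The first three rows assume strong convexity. The next two assume $B\neq0$ and $\alpha\to0$.

| Mini-batches | Training error | Reference |
|---|---|---|
| MC, in expectation | $O(\alpha/n)$ | [7] |
| Independently scrambled nets, in expectation | $O(\alpha n^{-3+\delta})$ for any $\delta>0$ | [18] |
| Consecutive Sobol' blocks | $O(n^{-1}(\log n)^d)$ | [11] |
| Consecutive Sobol' blocks, limit superior | $\sim K_{\max}\,\alpha^2n^{-2}\log_2^2(1/\alpha)$ | Theorem 3.9 |
| Consecutive Sobol' blocks, time average | $\sim K_{\rm av}\,\alpha^2n^{-2}\log_2(1/\alpha)$ | Theorem 3.9 |
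| Folded Sobol' blocks, limit superior | $O(\alpha^2n^{-2-2^{-d}})$ | Theorem 3.10 |

## 4. Examples

We return to the two test problems of [11], both with $d=20$. The calculations below are exact; we report no numerical experiments.

**Example 4.1 (Schrödinger equation).** Let $V=\pi^2$ and $g=2\pi^2\sum_i\cos(\pi x_i)$, so that $u^*=\sum_i\cos(\pi x_i)$. For any network with an output bias, the corresponding component of $b_j$ is
$$J_j(Vv-g)=\pi^2\big(2+J_j(v-u^*)\big).$$
Thus $B\ne0$ whenever $\|\nabla(v-u^*)\|_{L^2}<2\sqrt d$. Since $\|\nabla u^*\|_{L^2}=\pi\sqrt{d/2}$, a relative gradient error of at most 90% suffices. At every nondegenerate minimizer of that accuracy, $K_{\max}$ and $K_{\rm av}$ are positive.

For the affine network $v=a_0+a\cdot(x-\frac12\mathbf 1)$, all quantities can be computed. With $\zeta=1+\pi^2/12$, the minimizer is $a_0^*=0$, $a_j^*=-4/\zeta$, and
$$H=\operatorname{diag}(\pi^2,\zeta,\dots,\zeta),\qquad b_j=(b,0,\dots,0)^T,\qquad b=\frac{4\pi^4}{12+\pi^2}.$$
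The limit shape $B\Pi$ is the segment $[-75b/12,\ 77b/12]$ on the $a_0$ axis. The constants are
$$K_{\max}=\frac{77^2}{1152}\pi^2b^2,\qquad K_{\rm av}=\frac{77}{384}\pi^2b^2.$$

**Example 4.2 (Poisson equation).** For all sufficiently small $\alpha$ and sufficiently large $n$, (3.12) gives
$$\limsup_k\Delta\mathcal L_k\le C(\alpha^2M^2n^{-2}+n^{-4}).$$
We show that the second term cannot be dropped. In the test problem of [11], $u^*$ equals $\big(\sum_i(x_i^3/3-x_i^2/2)\big)^2$ minus a constant. For the affine network, $H$ is the identity. The weak form of the equation gives $a_j^*=I\big(f\,(x_j-\frac12)\big)=J_ju^*>0$.

Let $m_k=E_kx$. Its coordinates are $-\sum_{i>\tau}2^{-i-1}W_{\{(j,i)\}}(nk)$. By (3.6), the product of two distinct functions $W$ in these series has time average zero. Hence $m_km_k^T$ has time average $(12n^2)^{-1}$ times the identity. Also, $E_kh_{\theta^*}$ has time average zero by (3.3). Formula (2.2) now gives
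$$\lim_{T\to\infty}\frac1T\sum_{k<T}G_k(\theta^*)=\frac{(0,a^*)}{12n^2}.$$

Along any bounded run, $G_k(\theta_k)=(\theta_k-\theta_{k+1})/\alpha$ has time average zero. The $G_k$ are uniformly Lipschitz, so the lower time average of $|\theta_k-\theta^*|$ is at least $cn^{-2}$. The lower time average of the training error is therefore at least $c'n^{-4}$, however small the stepsize. This error comes from squaring the batch mean in the Poisson loss.

## 5. Conclusion

We have determined the small-stepsize behavior of DRM-QMC. Its iterates follow exact gradient descent plus the oscillation $\frac{\alpha}{2n}B(\theta_k)Y(k)$, which is generated by the boundary of the cube. Near a nondegenerate minimizer, this gives a limit shape, a Gaussian limit law and the leading constants of the training error. No factor $\log n$ appears, and the powers of $\log(1/\alpha)$ do not depend on the dimension.

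The results concern constant stepsizes and the unscrambled sequence in its natural order. They do not cover Adam, which was used in the experiments of [11]. For the Poisson equation with $n\alpha\to0$, we have an upper bound and an example showing that its $n^{-4}$ term is needed, but no limit shape. Finally, our remainder constants grow quickly with $d$, so we do not claim that the leading terms dominate at practical stepsizes in dimension 20.
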